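# On Junctions with Singular Trajectories of Arbitrary Order for Control in an Arbitrary Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider Hamiltonian systems of the maximum principle which are affine in a control from a convex body $U\subset\mathbb R^d$, near a singular point of arbitrary order $q$. We assume that the singular control is interior to $U$ and that the Poisson brackets of length up to $2q+1$ at the point are those of a generalized Fuller problem with positive definite cost. We prove that extremals enter the point from every small value of the $qd$ state variables of this model problem, and that every entering extremal either follows the optimal synthesis of the model asymptotically or is asymptotically singular. If the order is intrinsic, the extremals joining the singular manifold fill a topological bundle with fibre $\mathbb R^{qd}$. For normal problems satisfying a rank condition their short arcs are optimal. This extends theorems of Kupka and of Zelikin and Borisov to every order, dimension and convex control set. The proofs require no knowledge of the optimal synthesis.

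*Keywords:* optimal control, singular trajectories, Fuller problem, multi-dimensional control, junction

## 1. INTRODUCTION

At a singular trajectory the Hamiltonian system of the Pontryagin maximum principle loses uniqueness of solutions. The usual way to find out how non-singular extremals join it is to study a homogeneous model problem. For order $q$ and $d$ controls the model is the generalized Fuller problem

$$\min\ \frac12\int_0^\infty\langle Cx,x\rangle\,dt:\qquad x^{(q)}=u,\quad u\in U. \tag{1}$$

Here $C$ is symmetric positive definite, $U\subset\mathbb R^d$ is compact and convex with $0\in\operatorname{int}U$, and the initial value of the state $X=(x,\dot x,\dots,x^{(q-1)})$ is given.

For $d=1$, $q=2$ this is the problem of Fuller [1], and its role as a model is justified by two classical theorems. Kupka [2] showed that its chattering solutions persist in general systems under finitely many conditions at a point. Zelikin and Borisov [3] showed that near a singular manifold of second order such solutions fill a bundle with two-dimensional fibres, and used it to construct optimal syntheses.

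For $d\geqslant2$ the synthesis of (1) is much more complicated. It contains logarithmic spirals if $U$ is a disc [3], irrational windings of Clifford tori for a ball and suitable $q,C$ [4], and chaotic sets for a triangle [5]. Hildebrand and Chikake Mapungwana [6] study the disc with $q=2$. In the absence of an explicit synthesis they bound its Bellman function by means of the time-optimal control.

To our knowledge, the transfer from (1) to general systems with $d\geqslant2$ has been carried out only for particular control sets and particular families of trajectories. The closest results concern the chaotic trajectories for triangles [5] and the spirals for the disc [7, 8]. In each case one first finds a hyperbolic invariant set of the model and then shows that it survives the perturbation. This says nothing about the remaining trajectories, or about models that have not been solved.

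In this paper we show that (1) describes the junction for all $q$, $d$, $C$ and $U$, under the bracket condition (S) below. We replace hyperbolicity by convexity. The nonlinear terms are frozen and moved into the cost functional, the resulting convex problem is solved, and a fixed point argument adjusts the control and the arrival time together.

The main theorems are stated in Section 2. Section 3 contains the required properties of the model. In Section 4 we construct the entering extremals and find their asymptotics. In Section 5 we prove the bundle theorem and optimality. In Section 6 we show that individual smooth regimes of the model, among them the windings of tori, persist. Section 7 contains two applications.

## 2. STATEMENT OF THE RESULTS

Let $H_0,\dots,H_d$ be smooth functions on a symplectic manifold. We write $\vec F$ for the Hamiltonian field of $F$ and put $\{F,G\}=\vec FG$. Define

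$$Z_{k,j}=(\operatorname{ad}H_0)^kH_j,\qquad Z_k=(Z_{k,1},\dots,Z_{k,d}),\qquad h(z)=\max_{u\in U}\langle z,u\rangle .$$

A *trajectory* is a solution of

$$\dot\xi=\vec H_0(\xi)+\sum_{i=1}^du_i\vec H_i(\xi) \tag{2}$$

with measurable $u(t)\in U$. It is an *extremal* if $\langle u,Z_0(\xi)\rangle=h(Z_0(\xi))$ almost everywhere.

We fix $q\geqslant1$ and a point $\xi_0$ satisfying the following condition.

**(S)** All brackets

$$\{H_{i_1},\{H_{i_2},\dots\{H_{i_m},H_j\}\dots\}\},\qquad 0\leqslant m\leqslant2q,\quad 0\leqslant i_1,\dots,i_m\leqslant d,\quad 1\leqslant j\leqslant d, \tag{3}$$

vanish at $\xi_0$, except for $\{H_i,Z_{2q-1,j}\}(\xi_0)=(-1)^{q-1}C_{ij}$, $1\leqslant i,j\leqslant d$.

These are the values of the brackets at the origin for problem (1). Positivity of $C$ is the strict Kelley condition [9]. The singular control at $\xi_0$ has been translated to zero.

The state of the model corresponds to the functions

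$$\mathcal X(\xi)=(-1)^{q-1}\big(C^{-1}Z_q(\xi),\dots,C^{-1}Z_{2q-1}(\xi)\big).$$

For $X=(x_0,\dots,x_{q-1})$ put $\|X\|=\max_k|x_k|^{1/(q-k)}$. This quantity has degree one with respect to the Fuller symmetry $x(t)\mapsto\lambda^qx(t/\lambda)$. Let $\Phi_tX$ be the optimal trajectory of (1) starting at $X$, and $\Theta(X)$ the time at which it reaches the origin; see Lemma 3.

An extremal on $[-T,0]$ with $\xi(0)=\xi_0$ is called *regular* if, as $t\uparrow0$,

$$\frac{\Theta(\mathcal X(\xi(t)))}{|t|}\to1,\qquad \max_{t\leqslant s\leqslant0}\big\|\mathcal X(\xi(s))-\Phi_{s-t}\mathcal X(\xi(t))\big\|=o(|t|). \tag{4}$$

Thus its state has size of order $|t|$ and follows the optimal synthesis of (1) with an error of smaller order. The extremal is *asymptotically singular* if $\|\mathcal X(\xi(t))\|=o(|t|)$.

**Theorem 1.** *Assume* (S).

(a) *For every $\delta>0$ and every sufficiently small $X_0\in\mathbb R^{qd}\setminus\{0\}$ there is a regular extremal on an interval $[-T,0]$ with*
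$$\xi(0)=\xi_0,\qquad \mathcal X(\xi(-T))=X_0,\qquad |T-\Theta(X_0)|\leqslant\delta\,\Theta(X_0).$$

(b) *Every extremal with $\xi(0)=\xi_0$ is either regular or asymptotically singular.*

Changing the sign of the symplectic form reverses time and preserves (S). Hence the same holds for extremals leaving $\xi_0$.

The order is called *intrinsic* if, in addition,

**(I)** $\{H_i,Z_{k,j}\}\equiv0$ near $\xi_0$ for $1\leqslant i,j\leqslant d$ and $0\leqslant k\leqslant2q-2$.

In this case $S=\{Z_0=\dots=Z_{2q-1}=0\}$ is a submanifold of codimension $2qd$ near $\xi_0$. It is filled with singular extremals, whose flow we denote by $g^t$.

**Theorem 2.** *Assume* (S) *and* (I). *There exist a neighbourhood $O$ of $\xi_0$ and constants $\tau,r,L>0$ with the following properties.*

(a) *For $\xi_1\in S\cap O$ and $\|X_0\|<r$ there is exactly one extremal on $[0,\tau]$ with $\mathcal X(\xi(0))=X_0$ and $\xi(\tau)=g^\tau\xi_1$. It coincides with $g^t\xi_1$ for $t\geqslant2\Theta(X_0)$. The map $(\xi_1,X_0)\mapsto\xi(0)$ is a topological embedding. Every extremal which starts sufficiently close to $\xi_0$ and reaches $S$ within time $\tau$ coincides, up to that instant, with one of these.*

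(b) *If an extremal stays in $O$ on $[a,b]$ and satisfies $|Z_k|\leqslant\rho^{2q-k}$, $0\leqslant k<2q$, there, then it is singular on $[a+L\rho,b-L\rho]$. An extremal entering $\xi_0$ is either regular or singular on an interval preceding the arrival.*

(c) *Let the manifold be $T^*\mathbb R^N$ and $H_i=\langle p,f_i(y)\rangle-l_i(y)$. Suppose that the vectors $(\operatorname{ad}f_0)^kf_j$, $0\leqslant k<q$, $1\leqslant j\leqslant d$, are linearly independent at the base point of $\xi_0$. Then every extremal of duration at most $\tau$ which meets $O$ projects to the unique minimizer of $\int(l_0+\sum u_il_i)\,dt$ among all solutions of $\dot y=f_0+\sum u_if_i$, $u\in U$, with the same end-points and duration.*

Part (a) describes a bundle over $S$ whose fibres are graphs over a neighbourhood of the origin in $\mathbb R^{qd}$. Part (b) shows that junctions cannot be avoided: an extremal which stays close to $S$ long enough contains a singular arc.

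## 3. THE MODEL PROBLEM

In this section we establish the properties of (1) used later. The letters $K,c$ denote positive constants which may change from line to line.

For a function $y$ with bounded $n$th derivative put $\rho_y(t)=\max_{k<n}|y^{(k)}(t)|^{1/(n-k)}$.

**Lemma 1.** *Let $|y^{(n)}|\leqslant K$ on an interval $I$ of length $r$ with end-point $t$, and let $\rho_y(t)\geqslant r$. Then $\int_I|y|^p\geqslant c\,r^{np+1}$ for $p=1,2$, where $c$ depends only on $n,d,K$.*

*Proof.* By scaling we may take $r=1$. Dividing $y$ by a constant not less than one, we may assume $\max_{k<n}|y^{(k)}(t)|=1$. Such functions form a compact subset of $C^{n-1}(I)$ which does not contain zero. □

The next lemma is a variant of the energy method for compact supports of solutions of higher-order equations, see [10].

**Lemma 2.** *Let $B(t)$ be symmetric positive semi-definite, with derivatives of orders $0,\dots,q$ bounded by $K$. Let*
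$$|z^{(2q)}|\leqslant K,\qquad(-1)^{q-1}\langle Bz^{(2q)},z\rangle\geqslant|z|/K\qquad\text{on }[a,b].$$
*There exist $L,r_0>0$, depending only on $q,d,K$, such that $\rho_z\leqslant r\leqslant r_0$ on $[a,b]$ implies $\rho_z=0$ on $[a+Lr,b-Lr]$. Here $n=2q$. If $B$ is constant, the restriction $r\leqslant r_0$ can be omitted.*

*Proof.* It suffices to show that $\rho_z\leqslant r$ on $[t-Lr/2,t+Lr/2]$ implies $\rho_z(t)\leqslant r/2$, and then to iterate with $r/2,r/4,\dots$

Take $r_0=L^{-2}$ and pass to $y(s)=r^{-2q}z(t+rs)$, $|s|\leqslant L/2$. Then $\rho_y\leqslant1$, and the derivatives of $B$ of positive order with respect to $s$ are $O(r)$. Integrate the assumed inequality over $[s_1,s_2]$ and integrate by parts $q$ times. The main term $-\int\langle By^{(q)},y^{(q)}\rangle$ is non-positive, and we get

$$\int_{s_1}^{s_2}|y|\leqslant K\big(\rho_y(s_1)+\rho_y(s_2)+L^{-1}\big). \tag{5}$$

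In particular, the integral of $|y|$ over $[-L/2,L/2]$ is bounded independently of $L$. Each of $[-L/2,0]$ and $[1,L/2]$ therefore contains a unit interval on which it is $O(1/L)$. By Lemma 1 the left end-points $s_1,s_2$ of these intervals satisfy $\rho_y(s_i)^{2q+1}=O(1/L)$.

Now (5) shows that $\int_0^1|y|\to0$ uniformly as $L\to\infty$. By Lemma 1 we have $\rho_y(0)\leqslant1/2$ for large $L$. For constant $B$ the smallness of $r$ was not used. □

We shall need the problem with free right end-point

$$\min\int_a^b\Big(\frac12\langle Cx,x\rangle-\langle R,u\rangle\Big)dt:\qquad x^{(q)}=u\in U,\quad X(a)\text{ given}, \tag{6}$$

where $R$ is continuous. The functional is strictly convex and weakly\* continuous in $u$. Hence the minimizer exists, is unique, and depends continuously on the data, weakly\* in $u$ and uniformly in $X$.

Define $\zeta$ by $\zeta^{(q)}=(-1)^{q-1}Cx$ and $\zeta^{(k)}(b)=0$ for $k<q$. The gradient of the functional is $-(\zeta+R)$. Thus $u$ is optimal if and only if

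$$\langle u,\zeta+R\rangle=h(\zeta+R)\quad\text{almost everywhere}. \tag{7}$$

The following facts are essentially known [4, 11]. We include a proof for completeness.

**Lemma 3.** *Problem* (1) *has a unique solution $\Phi_tX$. It reaches the origin at a time $\Theta(X)$ with $\|X\|/K_0\leqslant\Theta(X)\leqslant K_0\|X\|$ and stays there. It also solves* (6) *with $R=0$ on $[0,b]$ for every $b\geqslant K_0\|X\|$. The maps $\Phi$ and $\Theta$ are continuous.*

*Proof.* By the Fuller symmetry we may take $\|X\|=1$. Consider (6) with $R=0$ on $[0,b]$, and put $P=(\zeta^{(k)}(0))_{k<q}$. Condition (7) and integration by parts give

$$c\int_0^b|\zeta|\leqslant\int_0^b\langle\zeta,x^{(q)}\rangle\leqslant K|P|-\int_0^b\langle Cx,x\rangle\leqslant K|P|.$$

On $[0,l]$, $1\leqslant l\leqslant b$, the function $\zeta$ differs from its Taylor polynomial of degree $q-1$ by an amount bounded in terms of $l$. Hence $\int_0^l|\zeta|\geqslant c\,l|P|-K(l)$. Fixing a large $l$, we obtain bounds for $|P|$ and for $\int_0^b|\zeta|$ which are independent of $b\geqslant l$.

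By Lemma 1, $\rho_\zeta$ is then bounded on $[0,b]$ by a constant $r$, uniformly in large $b$. Lemma 2 with $B=C^{-1}$ gives $X(Lr)=0$, and by optimality $x=0$ afterwards. This trajectory is therefore the unique solution on $[0,\infty)$. The lower bound for $\Theta$ follows from the boundedness of $U$.

Continuity of $\Phi$ follows from that of the solution of (6). The inequality $\Theta(X')\leqslant\Theta(X)+K_0\|\Phi_{\Theta(X)}X'\|$ gives upper semi-continuity of $\Theta$. Lower semi-continuity holds because $\Phi_tX\ne0$ is an open condition. □

## 4. EXTREMALS ENTERING A SINGULAR POINT

In this section we prove Theorem 1. For use in Section 5 we allow a small deviation from (S). A point of a fixed compact neighbourhood of $\xi_0$ is called *$\varepsilon$-singular* if the brackets (3) with $m<2q$ vanish there and those with $m=2q$ differ by at most $\varepsilon$ from the values in (S).

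### 4.1. Reduction to a Convex Problem

For a control $u$ on $[-T,0]$ define $x_u,\zeta_u$ by

$$x_u^{(q)}=u,\qquad\zeta_u^{(q)}=(-1)^{q-1}Cx_u,$$

with zero Cauchy data at $t=0$. Let $X_u$ be the state corresponding to $x_u$.

**Lemma 4.** *Let $\xi$ be a trajectory with control $u$, and let $\xi(0)$ be $\varepsilon$-singular. Then for small $\varepsilon$ and $|t|$*
$$|Z_k(\xi(t))-\zeta_u^{(k)}(t)|\leqslant K(\varepsilon+|t|)\,|t|^{2q-k},\qquad0\leqslant k<2q,$$
*with $K$ independent of the trajectory.*

*Proof.* We use the descending system of brackets, as in [5]. Put $u_0=1$. Every bracket $G$ of the form (3) with $m<2q$ satisfies

$$G(\xi(t))=\sum_{i=0}^d\int_0^tu_i\,\{H_i,G\}(\xi(s))\,ds.$$

Applying this $2q-k$ times expresses $Z_k(\xi(t))$ as a sum of $(2q-k)$-fold integrals of brackets with $m=2q$. Along the trajectory these brackets differ from their values in (S) by $O(\varepsilon+|t|)$. Substituting those values gives $\zeta_u^{(k)}(t)$. □

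Put $R_u=Z_0(\xi)-\zeta_u$. By Lemma 4,

$$|R_u(t)|\leqslant K(\varepsilon+|t|)|t|^{2q},\qquad\|\mathcal X(\xi(t))-X_u(t)\|\leqslant K(\varepsilon+|t|)^{1/q}|t|. \tag{8}$$

Let $R$ be any continuous function on $[-T,0]$ obeying the first bound in (8), extended by zero to $t>0$. Consider the problem

$$\min\int_{-T}^\infty\Big(\frac12\langle Cx,x\rangle-\langle R,u\rangle\Big)dt:\qquad x^{(q)}=u\in U,\quad X(-T)\text{ given}. \tag{9}$$

After time zero this is problem (1). By Lemma 3 it is equivalent to (6) on $[-T,b]$ for large $b$, uniformly for bounded data. For its solution $X(t)$ put

$$\varphi(t)=\frac{\Theta(X(t))}{|t|},\qquad\gamma(t)=K_1(\varepsilon+|t|)^{1/(2q+1)},\qquad -T\leqslant t<0,$$

where $K_1$ is a sufficiently large constant. We take $\varepsilon,T$ so small that $\gamma\leqslant1/4$.

**Lemma 5.** *For $-T\leqslant t<0$ and $s\geqslant t$,*

$$\|X(s)-\Phi_{s-t}X(t)\|\leqslant\frac{\gamma(t)|t|}{2K_0}. \tag{10}$$

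*If $\varphi(t)>1+\gamma(t)$ for some $t$, then $X(0)\ne0$. If $\varphi(t)<1-\gamma(t)$ for some $t$, then $X(0)=0$, and for $\varepsilon=0$ moreover $\varphi(s)\to0$ as $s\uparrow0$.*

*Proof.* Let $(\bar x,\bar u)$ be the solution of (1) starting from $X(t)$ at time $t$, and let $J$ be the functional of (1) on $[t,\infty)$. Optimality of $\bar x$ in the convex problem (1), followed by optimality of the tail of $x$ in (9), gives

$$\frac12\int_t^\infty\langle C(x-\bar x),x-\bar x\rangle\leqslant J(x)-J(\bar x)\leqslant\int_t^0\langle R,u-\bar u\rangle\leqslant K(\varepsilon+|t|)|t|^{2q+1}.$$

Lemma 1 with $n=q$, $p=2$ yields (10).

If $X(0)=0$, then (10) with $s=0$ gives
$$\Theta(X(t))-|t|\leqslant\Theta(\Phi_{|t|}X(t))\leqslant\gamma(t)|t|/2.$$
This proves the first implication.

Now let $\varphi(t)<1-\gamma(t)$ and put $s=\gamma(t)\,t$. Then $\Phi_{s-t}X(t)=0$, and (10) gives $\varphi(s)\leqslant1/2$. Whenever $\varphi(s)\leqslant1/2$, we have $\Phi_{s'-s}X(s)=0$ for $s'\geqslant s/2$. By (10),
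$$\varphi(s')\leqslant2\gamma(s)\leqslant1/2,\qquad s'\in[s/2,s/4].$$
Repeating this with $s/2,s/4,\dots$ in place of $s$ proves the remaining assertions. □

### 4.2. The Fixed Point Argument

By Lemma 5 a solution of (9) cannot be both too late and too early. We choose $T$ between these two possibilities, in the spirit of the Ważewski principle.

**Lemma 6.** *For every $\delta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon\leqslant\varepsilon_0$ and $0<T_0=\Theta(X_0)\leqslant\varepsilon_0$. Let $\xi^*(T)$, $T\in I=[(1-\delta)T_0,(1+\delta)T_0]$, be a continuous family of $\varepsilon$-singular points. Then for some $T\in I$ there is an extremal on $[-T,0]$ with $\xi(0)=\xi^*(T)$ and $\mathcal X(\xi(-T))=X_0$. Its control satisfies*

$$\big|\Theta(X_u(t_k))/|t_k|-1\big|\leqslant\gamma(t_k),\qquad t_k=-2^{-k}T,\quad k\geqslant0. \tag{11}$$

*Proof.* Identify controls on $[-T,0]$ with controls on $[-1,0]$ by a linear change of time. In the weak\* topology they form a compact convex set $\mathcal U$. We define a map $(u,T)\mapsto(\hat u,\hat T)$ of $\mathcal U\times I$ into itself.

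Given $(u,T)$, solve (2) backwards from $\xi(0)=\xi^*(T)$, and put $E=\mathcal X(\xi(-T))-X_u(-T)$. Solve (9) with $R=R_u$ and initial state $X_0-E$. Let $\hat X$ be the solution, $\hat u$ its control on $[-T,0]$, and $\varphi$ its associated function. Put

$$e=\sum_{k\geqslant0}2^{-k}\Big[\min\big\{1,(\varphi(t_k)-1-\gamma(t_k))_+\big\}-\big(1-\gamma(t_k)-\varphi(t_k)\big)_+\Big],$$

and let $\hat T$ be the point of $I$ nearest to $T+e$.

Since (2) is affine in the control, $\xi$ depends continuously on $(u,T)$ in the uniform topology. So do $R_u$, $E$ and $\hat X$, and $\hat u$ is weakly\* continuous. The series for $e$ converges uniformly, and $\Theta$ is continuous. The map is therefore continuous, and by the Schauder–Tychonoff theorem it has a fixed point $(u,T)$.

By Lemma 5 all non-zero terms of the series have the same sign. By (8), $\|E\|/\|X_0\|\to0$ as $\varepsilon_0\to0$. Continuity and homogeneity of $\Theta$ then give $\Theta(X_0-E)/T_0\to1$ uniformly. For small $\varepsilon_0$ the term $k=0$ consequently forces $e<0$ at the right end of $I$ and $e>0$ at the left end.

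At a fixed point, however, $e>0$ is possible only at the right end and $e<0$ only at the left end. Hence $e=0$, and every term of the series vanishes.

It follows that $\hat X(t_k)\to0$, so $\hat X(0)=0$. As $\hat u=u$, we obtain $\hat X=X_u$ on $[-T,0]$. This gives (11) and
$$\mathcal X(\xi(-T))=X_u(-T)+E=X_0.$$

For $t>0$ both the optimal control in (9) and $R$ are zero. Since $0\in\operatorname{int}U$, condition (7) forces $\zeta=0$ there. Thus $\zeta=\zeta_u$ on $[-T,0]$, and $\zeta+R_u=Z_0(\xi)$. Condition (7) now says that $\xi$ is an extremal. □

*Proof of Theorem 1.* We begin with (b). Let $\xi$ be an extremal with $\xi(0)=\xi_0$, restricted to a short interval $[-T,0]$. Extend $u,x_u,\zeta_u$ by zero to $t>0$. They satisfy (7) with $R=R_u$, so $X_u$ solves (9), and Lemma 5 applies with $\varepsilon=0$.

Since $X_u(0)=0$, either $|\varphi(t)-1|\leqslant\gamma(t)$ for all $t$, or $\varphi(t)\to0$. By (8), $\|\mathcal X(\xi(t))-X_u(t)\|=o(|t|)$. In the second case the extremal is therefore asymptotically singular. In the first case (4) follows from (10), because $\Phi$ and $\Theta$ respect the Fuller symmetry and are uniformly continuous on compact sets.

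For (a), apply Lemma 6 with $\varepsilon=0$ and $\xi^*\equiv\xi_0$. By (11) the resulting extremal is not asymptotically singular, so it is regular. □

Lemma 6 also shows that mere existence of the entering extremals requires only smallness of the unwanted brackets with $m=2q$.

## 5. SINGULAR TRAJECTORIES OF INTRINSIC ORDER

In this section we assume (I) and prove Theorem 2. Put $\beta_{ij}=\{H_i,Z_{2q-1,j}\}$. Applying $\operatorname{ad}H_0$ to the identities (I), we obtain by induction

$$\{Z_{k,i},Z_{m,j}\}=\begin{cases}0,&k+m\leqslant2q-2,\\(-1)^k\beta_{ij},&k+m=2q-1.\end{cases} \tag{12}$$

In particular $\beta$ is symmetric, and $C(\xi)=(-1)^{q-1}\beta(\xi)$ is positive definite near $\xi_0$. The matrix of brackets of the functions defining $S$ is block anti-triangular and invertible. Hence $S$ is a submanifold of codimension $2qd$.

Along any trajectory $z=Z_0(\xi)$ satisfies

$$z^{(k)}=Z_k(\xi)\quad(k<2q),\qquad z^{(2q)}=\beta(\xi)\big(u-u_s(\xi)\big), \tag{13}$$

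where $u_s=-\beta^{-1}Z_{2q}$. The feedback $u_s$ vanishes at $\xi_0$ and generates the flow $g^t$ on $S$.

By (I), every bracket (3) with $m<2q$ is either one of the $Z_{m,j}$ or identically zero. Thus for any $\varepsilon>0$ all points of $S$ close enough to $\xi_0$ are $\varepsilon$-singular.

### 5.1. Exact Singular Arcs

We prove part (b). By (12), $\beta_{ij}=\pm\{Z_{q-1,i},Z_{q,j}\}$. For $k\leqslant q-2$ the function $(\operatorname{ad}H_0)^k\beta_{ij}$ is therefore a linear combination of brackets $\{Z_{m,i},Z_{n,j}\}$ with $m,n\leqslant2q-2$. By (I) and the Jacobi identity it commutes with $H_1,\dots,H_d$.

Consequently the first $q-1$ derivatives of $\beta(\xi(t))$ do not contain the control, and the $q$th derivative is bounded. The same is true of $B(t)=C(\xi(t))^{-1}$. Along an extremal near $\xi_0$, (13) gives

$$(-1)^{q-1}\langle Bz^{(2q)},z\rangle=h(z)-\langle u_s,z\rangle\geqslant c|z|.$$

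Choose $O$ so small that $\rho_z\leqslant r_0$ in $O$. The first assertion of (b) is then Lemma 2.

For an asymptotically singular extremal, integration of $z^{(q)}$ from zero gives $\rho_z(t)=o(|t|)$. Lemma 2 on $[2t,0]$ then gives $\rho_z(t)=0$ for all small $t$. Together with Theorem 1(b) this proves the second assertion.

### 5.2. Second Variation

Let $u,v$ be controls on $[a,b]$ and $w=v-u$. Let $\xi_\theta$, $0\leqslant\theta\leqslant1$, be a family of trajectories near $\xi_0$, smooth in $\theta$, with controls $u+\theta w$. Put

$$\Xi(\theta)=\int_a^b\langle w,Z_0(\xi_\theta)\rangle\,dt.$$

Choose $\omega$ with $\omega^{(q)}=w$, and let $\Omega=(\omega,\dots,\omega^{(q-1)})$. We apply the transformation of Goh [12] $q$ times, writing in local coordinates

$$\partial_\theta\xi_\theta=\eta+\sum_{k=0}^{q-1}\sum_{i=1}^d(-1)^k\omega_i^{(q-1-k)}\vec Z_{k,i}(\xi_\theta). \tag{14}$$

Let $A$ be the Jacobian matrix of the right-hand side of (2) along $\xi_\theta$. Then $(\frac d{dt}-A)\partial_\theta\xi_\theta=\sum_iw_i\vec H_i$, and by (I) we have $(\frac d{dt}-A)\vec Z_{k,i}=\vec Z_{k+1,i}$ for $k<q$. The sum in (14) telescopes under this operator, and

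$$\dot\eta=A\eta+(-1)^q\sum_i\omega_i\vec Z_{q,i}. \tag{15}$$

From (12) and (14) we get, for $0\leqslant n<q$,

$$\partial_\theta Z_n=O(|\eta|),\qquad\partial_\theta Z_{q+n}=\beta\omega^{(n)}+O\Big(|\eta|+\sum_{k<n}|\omega^{(k)}|\Big). \tag{16}$$

By (13), $\partial_\theta Z_{k+1}$ is the time derivative of $\partial_\theta Z_k$ for $k<q$. Integrating $\Xi'=\int\langle\omega^{(q)},\partial_\theta Z_0\rangle$ by parts $q$ times and using (16), we obtain

$$\Xi'(\theta)=-\int_a^b\langle C(\xi_\theta)\omega,\omega\rangle\,dt+O\Big(\big(|\Omega(a)|+|\Omega(b)|+\|\omega\|_{L^1}\big)\max|\eta|\Big).$$

Since $\|\omega\|_{L^1}^2\leqslant(b-a)\|\omega\|_{L^2}^2$, this proves the following statement.

**Lemma 7.** *Suppose that for all $\theta$*

$$|\Omega(a)|+|\Omega(b)|+\max|\eta|\leqslant K\|\omega\|_{L^1}. \tag{17}$$

*If $b-a$ is small enough, depending on $K$, and $u\ne v$, then $\Xi'<0$ on $[0,1]$.*

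### 5.3. The Bundle

**Lemma 8.** *Two extremals on a sufficiently short interval near $\xi_0$ coincide if they agree at one end-point and have the same value of $\mathcal X$ at the other.*

*Proof.* Let $u,v$ be their controls, and suppose the extremals agree at $a$. The other case is symmetric. Let all $\xi_\theta$ start at the common point, and take $\Omega(a)=0$. Then $\eta(a)=0$, and (15) gives $\max|\eta|\leqslant K\|\omega\|_{L^1}$.

At time $b$ we have $\int_0^1\partial_\theta Z_{q+n}\,d\theta=0$ for $0\leqslant n<q$. The matrix $\int_0^1\beta\,d\theta$ is definite. By (16) and induction on $n$ we get $|\omega^{(n)}(b)|\leqslant K\|\omega\|_{L^1}$. Thus (17) holds.

The maximum conditions for $u$ and $v$ give $\Xi(0)\leqslant0\leqslant\Xi(1)$. By Lemma 7, $u=v$. □

We prove part (a). Fix a neighbourhood $O_1$ of $\xi_0$ in which the preceding estimates hold and all points of $S$ are $\varepsilon_0$-singular, with $\varepsilon_0$ from Lemma 6 for $\delta=1/2$. Choose $O$ with compact closure in $O_1$.

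Take $\tau$ so small that Lemma 8 applies and that moving along (2), forwards or backwards, for a total time $2\tau$ keeps points of $\overline O$ in $O_1$ and points near $\xi_0$ in $O$. Take $r$ such that $\Theta(X_0)<\min(\varepsilon_0,\tau/2)$ for $\|X_0\|\leqslant r$.

For $X_0=0$ the required extremal is $g^t\xi_1$. Otherwise apply Lemma 6 with $\xi^*(T)=g^T\xi_1$, shift time by $T$, and continue along $g^t\xi_1$. This proves existence, and Lemma 8 gives uniqueness.

Limits of extremals, uniform in $\xi$ and weak\* in $u$, are extremals. By compactness and uniqueness $\xi(0)$ therefore depends continuously on $(\xi_1,X_0)$. Two of our extremals with the same initial point both have $\mathcal X=0$ at time $\tau$, so they coincide by Lemma 8. The map is thus continuous and injective on the compact closure of its domain, and hence an embedding.

Finally, let an extremal start close to $\xi_0$ and reach $S$ within time $\tau$. Continue it along the singular flow up to time $\tau$. Then $g^{-\tau}\xi(\tau)\in S\cap O$ and $\|\mathcal X(\xi(0))\|<r$, so by uniqueness it belongs to our family.

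### 5.4. Optimality

We prove part (c). Let $(y,p)$ be an extremal on $[a,b]$ with control $u$, and let $v\ne u$ steer $y(a)$ to $y(b)$. Define $\xi_\theta=(y_\theta,p_\theta)$ as the solution of (2) with control $u+\theta w$ and
$$y_\theta(a)=y(a),\qquad p_\theta(b)=p(b).$$
The equation for $y$ does not contain $p$, so this family is well defined. It stays near $\xi_0$ if $O$ and $\tau$ are small.

Let $J(\theta)$ be the cost of $y_\theta$. The first variation formula reads

$$\frac d{d\theta}\big(\langle p(b),y_\theta(b)\rangle-J(\theta)\big)=\Xi(\theta). \tag{18}$$

Take $\Omega(a)=0$. The $y$-component of $\eta$ vanishes at $a$ and satisfies a closed subsystem of (15), so it is $O(\|\omega\|_{L^1})$. Integrating the $y$-component of (14) over $\theta$ at time $b$ gives

$$0=O(\|\omega\|_{L^1})+\sum_{k,i}(-1)^k\omega_i^{(q-1-k)}(b)\int_0^1(\operatorname{ad}f_0)^kf_i(y_\theta(b))\,d\theta.$$

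By the rank condition, $|\Omega(b)|\leqslant K\|\omega\|_{L^1}$. Since $\partial_\theta p_\theta(b)=0$, the $p$-component of $\eta(b)$ is $O(|\Omega(b)|)$. Now (15) yields (17).

After decreasing $\tau$ and $r$ if necessary, Lemma 7 and the inequality $\Xi(0)\leqslant0$ give $\Xi<0$ on $(0,1]$. Integrating (18) we get $J(1)>J(0)$. This completes the proof of Theorem 2. □

## 6. PERSISTENCE OF SMOOTH REGIMES

Theorem 1 prescribes the initial state of an extremal. In this section we prescribe its asymptotic behaviour instead, assuming only (S).

Let $u^*$ be an optimal control of (1) which arrives at the origin at $t=0$. In the variables $\sigma=-\log|t|$ and $W_k=|t|^{k-2q}\zeta_{u^*}^{(k)}(t)$ it corresponds to a bounded solution $W^*$ of

$$W_k'=(2q-k)W_k+W_{k+1}\quad(0\leqslant k<2q),\qquad W_{2q}=(-1)^{q-1}C\,\nabla h(W_0). \tag{19}$$

We call $u^*$ a *smooth regime* if two conditions hold.

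1. For large $\sigma$ the component $W_0^*$ stays in a compact subset of an open set on which $h$ is of class $C^3$.
2. The linearization of (19) along $W^*$ is Lyapunov regular.

The second condition means that there are numbers $\lambda_i$ and a fundamental matrix with columns $a_i$, whose inverse has rows $b_i$, such that for every $\delta>0$

$$|a_i(\sigma)|\leqslant K_\delta e^{(\lambda_i+\delta)\sigma},\qquad|b_i(\sigma)|\leqslant K_\delta e^{(-\lambda_i+\delta)\sigma}. \tag{20}$$

Under the first condition, regularity holds for periodic orbits by Floquet theory. By the Oseledets theorem it also holds for almost every orbit with respect to any invariant probability measure with compact support in the smooth region, see [13].

The spirals of [3, 6] and the windings of tori of [4] are smooth regimes. For them $h$ is the Euclidean norm, $|W_0^*|$ is a positive constant, and the linearization has constant coefficients in a uniformly rotating frame.

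**Theorem 3.** *Assume* (S). *For every smooth regime $u^*$ and every $\kappa\in(1/2,1)$ there is an extremal with $\xi(0)=\xi_0$ whose control satisfies $u(t)-u^*(t)=O(|t|^\kappa)$ as $t\uparrow0$.*

*Proof.* We use the Lyapunov–Perron method. For large $\sigma_0$ consider pairs $(Y,u)$, where $u$ is a control on $[-e^{-\sigma_0},0]$ and $Y:[\sigma_0,\infty)\to\mathbb R^{2qd}$ is 1-Lipschitz with $|Y|\leqslant e^{-\kappa\sigma}$. They form a compact convex set for locally uniform convergence of $Y$ and weak\* convergence of $u$.

Put $r_u=|t|^{-2q}R_u$, where $R_u$ is computed with $\xi(0)=\xi_0$. By (8), $|r_u|\leqslant Ke^{-\sigma}$. Replace $\nabla h(W_0)$ in (19) by $\nabla h(W_0+r_u)$ and substitute $W=W^*+Y$. This gives the linearized system for $Y$ with an additional term $N$ satisfying
$$|N|\leqslant K(|Y|^2+|r_u|)\leqslant Ke^{-\sigma}.$$

Define

$$\hat u=\nabla h(W_0^*+Y_0+r_u),\qquad\hat Y(\sigma)=\sum_{\lambda_i\leqslant-1}a_i(\sigma)\int_{\sigma_0}^\sigma b_iN-\sum_{\lambda_i>-1}a_i(\sigma)\int_\sigma^\infty b_iN.$$

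For small $\delta$, (20) gives $|\hat Y|+|\hat Y'|\leqslant K_\delta'e^{(-1+2\delta)\sigma}$, with $K_\delta'$ independent of $\sigma_0$. If $2\delta<1-\kappa$ and $\sigma_0$ is large, then $(Y,u)\mapsto(\hat Y,\hat u)$ maps our set into itself. It is continuous by dominated convergence, so it has a fixed point.

At the fixed point $W^*+Y$ is bounded. The corresponding function $\zeta$ therefore has zero Cauchy data at $t=0$, and it satisfies $\zeta^{(2q)}=(-1)^{q-1}Cu$. Hence $\zeta=\zeta_u$ and $u=\nabla h(Z_0(\xi))$, so $\xi$ is an extremal. Finally, $|u-u^*|\leqslant K(|Y|+|r_u|)=O(|t|^\kappa)$. □

For the spirals in the disc, results of this kind were obtained in [7, 8].

## 7. APPLICATIONS

**Structural stability.** Condition (S) cannot be removed by a small perturbation of the system if the dimension is large. For $d=1$, $q=2$ this is the ubiquity phenomenon of [2].

**Corollary.** *For all $q,d$ there is a non-empty set of smooth systems $\dot y=f_0+\sum u_if_i$ on a ball of dimension $N(q,d)$, open in the $C^{2q}$ topology, with the following property. For every $U$ and $C$, the Hamiltonian system of the time-optimal problem has a point satisfying* (S) *with $H_0=1$. Hence it has normal extremals as in Theorems 1 and 3.*

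*Proof.* Take left-invariant generators $f_0,\dots,f_d$ of the free nilpotent Lie group of step $2q+1$. Their Hall brackets of length at most $2q+1$ form a basis of the tangent space at the identity. This property is open in the $C^{2q}$ topology.

For any system with this property, choose the covector which takes on each Hall bracket the value of the corresponding Poisson bracket of problem (1) at the origin, except that its value on $f_0$ is one. In every Lie algebra a bracket is the same linear combination of the Hall brackets of its length. Hence (S) holds for $H_i=\langle p,f_i\rangle$. □

In particular, junctions at which the control approaches an irrational winding of a torus occur for an open set of systems with control in a Euclidean ball.

**Tracking with bounded thrust.** Consider the problem

$$\min\ \frac12\int|x-\bar x(t)|^2dt:\qquad\ddot x=F(x)+u,\quad|u|\leqslant1,$$

where $F$ and the reference motion $\bar x$ are smooth and $|\ddot{\bar x}-F(\bar x)|<1$. Treat time as a state variable, and let $p,z$ be adjoint to $x,\dot x$. Then

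$$Z_0=z,\qquad Z_1=-p,\qquad Z_2=F'(x)^Tz-(x-\bar x).$$

These functions do not depend on $\dot x$, so (I) holds with $q=2$. On $S$ we have $C=I$ and $u_s=\ddot{\bar x}-F(\bar x)$. The rank condition holds because $f_j=\partial/\partial\dot x_j$ and $[f_0,f_j]=-\partial/\partial x_j$.

After translating the control by the current value of $u_s$, Theorems 1 and 2 apply at every point of the reference motion. The control set of the model is a ball which is in general not centred at the origin. The rotational symmetry used in [3, 6–8] is then absent, but it is not needed here.

## 8. CONCLUSIONS

We have shown that, under condition (S), the generalized Fuller problem describes the junction with a singular trajectory for every order and every convex control set. Entering extremals exist for all small values of the model state. Every entering extremal which is not asymptotically singular follows the model synthesis, and every smooth regime of the model is realized. For intrinsic order the joining extremals are unique and form a topological bundle over the singular manifold. Under the rank condition their short arcs are optimal.

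We have not described the synthesis of (1) itself. Our results show that information about it, such as that sought in [6] for the disc, applies to all nonlinear systems with the same brackets. Without condition (I) we claim neither uniqueness nor optimality of the extremals. Whether these hold under (S) alone for strictly convex control sets is left open.
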